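# Step-Size Locking and Symmetry Breaking in Two Nonmonotonic Self-Adaptive Subgradient Extragradient Methods at Sharp Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of the nonmonotone self-adaptive step size in the Mann-type and viscosity-type subgradient extragradient methods. The setting is a sharp solution of a smooth variational inequality in $\mathbb R^m$ with a symmetric positive semidefinite projected Jacobian, a nonvanishing anchoring term of weight $c/n$, and step increments $(K+o(1))/n^2$. Apart from one borderline case, we identify a step size onto which the rule can lock. Locking is impossible below a threshold for $K$. Above a second threshold, which equals the first for generic anchors, it occurs on an open set of initial data. This set is nonempty if the parameter schedule starts late enough. For permutation-symmetric problems, the locked step is exactly the stability limit, whatever the safety factor $\mu$, and the error makes the limiting angle $\arcsin\sqrt{\mu/(2-\mu)}$ with the axis of symmetry. This value matches an unexplained asymmetry in published numerical tables.

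## 1. Introduction

This paper asks where the step size of a self-adaptive projection method ends up. Let $\mathcal A\subset\mathbb R^m$ be closed and convex, let $\mathcal L,g:\mathbb R^m\to\mathbb R^m$, and let $q^*\in\mathcal A$ solve the variational inequality
$$\langle \mathcal L(q^*),y-q^*\rangle\ge0,\qquad \forall y\in\mathcal A. \tag{1}$$
The following conditions are assumed throughout.

*Condition 1.* The solution is sharp: $-\mathcal L(q^*)$ is a nonzero interior point of the normal cone of $\mathcal A$ at $q^*$.

*Condition 2.* The maps $\mathcal L$ and $g$ are continuous on $\mathbb R^m$ and smooth near $q^*$, and $b:=g(q^*)-q^*\ne0$.

*Condition 3.* With $P$ the orthogonal projector onto $\mathcal L(q^*)^\perp$, the matrix $B:=P\mathcal L'(q^*)$ is symmetric positive semidefinite, with largest eigenvalue $s>0$.

*Condition 4.* The parameters satisfy $\mu\in(0,1)$, $\alpha\in(0,1]$, $\psi_n=c/n$ with $c>0$, $\varphi_n\ge0$, and $n^2\varphi_n\to K\in[0,\infty)$. The iteration starts at an index $n_0>c$ from $u_{n_0}\in\mathbb R^m$ and $\delta_{n_0}>0$.

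The subgradient extragradient step of Censor et al. [1] is
$$\begin{aligned}p_n&=P_{\mathcal A}(u_n-\delta_n\mathcal L(u_n)),\qquad q_n=P_{\mathcal Z_n}(u_n-\delta_n\mathcal L(p_n)),\\ \mathcal Z_n&=\{z:\langle u_n-\delta_n\mathcal L(u_n)-p_n,z-p_n\rangle\le0\}.\end{aligned}\tag{2}$$
Yang et al. [2] combined it with a nonincreasing adaptive step size. Liu and Yang [3] allowed the step to grow by summable increments:
$$\delta_{n+1}=\min\{\delta_n+\varphi_n,S_n\},\qquad S_n=\frac{\mu(\|u_n-p_n\|^2+\|q_n-p_n\|^2)}{2\langle\mathcal L(u_n)-\mathcal L(p_n),q_n-p_n\rangle},\tag{3}$$
where $S_n=+\infty$ if the denominator is not positive. Khunpanuk et al. [4] proved strong convergence of two anchored methods using (2) and (3). With the parameters of their experiments, both have the form
$$u_{n+1}=\psi_ng(u_n)+(1-\psi_n)\big((1-\alpha)u_n+\alpha q_n\big).\tag{4}$$
The Mann-type method has $g=0$, and the viscosity-type method has $\alpha=1$. After a shift of index, their schedules satisfy Condition 4 with $K=100$.

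For an $L$-Lipschitz operator, it is known that $\lim\delta_n$ lies between $\min\{\mu/L,\delta_{n_0}\}$ and $\delta_{n_0}+\sum\varphi_n$ [3, 4]. Recent work on adaptive methods gives last-iterate rates and weakens the Lipschitz assumption [5, 6]. We know of no result that identifies the limiting step of (2)–(4).

The data in [4] suggest that there is something to identify. In Example 13 of that paper, the operator, the feasible set, and the anchor are invariant under permutations of the coordinates. Yet after hundreds of iterations of either proposed method, one coordinate of the error is still $2.61$ times each of the others. We therefore ask:

*Which step size does the nonmonotone rule select, and why does the error in a symmetric problem settle in an asymmetric direction?*

We find a distinguished step $\delta^*\le1/s$. Excluding one borderline case, we show that the rule cannot lock onto $\delta^*$ when $K<K_-$. When $K>K_+$, it locks on an open set of initial data, nonempty for large $n_0$. The thresholds $K_\pm$ coincide for generic $b$. If $Bb=0$, as in the example above, then $\delta^*=1/s$ is the step at which the linearized iteration stops contracting. Locked runs then approach $q^*$ along a cone whose angle depends only on $\mu$. For the example, this gives an attracting direction with coordinate ratio $2.606$.

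The closest precedent is in numerical integration, where Hall [7] and Hall and Higham [8] studied equilibria of step-size controllers on the boundary of the stability region. A related effect in gradient descent is called the edge of stability [9]. Our equation for $\delta^*$ resembles the trust-region secular equation, including its "hard case" [10]. The difficulty specific to (3) is that a step that has been cut recovers only by a summable amount. A single excessive cut is therefore permanent, and linear stability does not settle the question.

Section 2 derives the local form of the iteration. Section 3 proves the main results, and Section 4 gives two examples and the comparison with [4].

## 2. Preliminaries

A *run* is an infinite sequence generated by (2)–(4) that never meets the stopping test $u_n=p_n$. An index $n$ is *active* if $\delta_{n+1}=S_n$. We write
$$w_n=\frac{u_n-q^*}{\psi_n},\qquad a=1-\mu,\qquad \theta=\sqrt{\frac{\mu}{2-\mu}},$$
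so that $(1+a)(1-\theta^2)=2a$. We often use the fact that convolving $k^{-p}$ with a geometrically decaying sequence gives $O(k^{-p})$. This follows from $k/(k-j)\le j+1$ for $0\le j<k$.

**Lemma 1** (cf. [3, 4]). *Along every run, $\delta_n$ has a limit $\delta$, and*
$$\delta_n\ge\delta-\frac{K+o(1)}n.\tag{5}$$
*If $u_n\to q^*$, then $\delta>0$.*

*Proof.* The sequence $\delta_n+\sum_{k\ge n}\varphi_k$ is positive and nonincreasing, which gives convergence and (5). If $u_n\to q^*$, then $p_n\to q^*$, because $q^*=P_{\mathcal A}(q^*-\delta_n\mathcal L(q^*))$. Hence eventually $S_n\ge\mu/L$, where $L$ is a local Lipschitz constant. □

The identity $p_n=q^*$ in the next lemma is the familiar finite identification of sharp solutions (cf. [11]).

**Lemma 2.** *Let $\delta_n$ range over a compact subset of $(0,\infty)$, and let $e_n=u_n-q^*\neq0$ be sufficiently small. Then $p_n=q^*$ and*
$$q_n-q^*=T(e_n,\delta_n),\qquad S_n=\frac{\mu\delta_n}{2}\Big(1+\frac{\|e_n\|^2}{\|T(e_n,\delta_n)\|^2}\Big),\tag{6}$$
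*where $T$ is smooth and $T(e,\delta)=\delta Be+O(\|e\|^2)$.*

*Proof.* Put $v=e-\delta\mathcal L(q^*+e)$ and $f=\delta(\mathcal L(q^*+e)-\mathcal L(q^*))$. By Condition 1, $v$ lies in the normal cone, so $p_n=q^*$ and $v$ is the outer normal of $\mathcal Z_n$. The point projected onto $\mathcal Z_n$ is $q^*+v+f$, and $\langle v,v+f\rangle>0$. Thus
$$T(e,\delta)=f-\frac{\langle f,v\rangle}{\|v\|^2}v.\tag{7}$$
This gives the expansion of $T$. It also gives $\langle f,T\rangle=\|T\|^2$, and hence (6). □

Consequently $w_{n+1}=\Phi(w_n,\delta_n,1/n)$ and $S_n=S(w_n,\delta_n,1/n)$, where
$$\Phi(w,\delta,h)=(1+h)\Big[g(q^*+chw)-q^*+(1-ch)\Big((1-\alpha)w+\alpha\frac{T(chw,\delta)}{ch}\Big)\Big].$$
The map $\Phi$ extends smoothly across $h=0$, and so does $S$ where $Bw\ne0$, with
$$\Phi(w,\delta,0)=b+(1-\alpha)w+\alpha\delta Bw,\qquad S(w,\delta,0)=\frac\mu2\Big(\delta+\frac{\|w\|^2}{\delta\|Bw\|^2}\Big).\tag{8}$$
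At $h=0$, the equilibrium equations $\Phi=w$ and $S=\delta$ read
$$\alpha(I-\delta B)w=b,\qquad \delta\|Bw\|=\theta\|w\|.\tag{9}$$
For $0<\delta<1/s$, set $w(\delta)=\alpha^{-1}(I-\delta B)^{-1}b$ and $\chi(\delta)=\delta\|Bw(\delta)\|/\|w(\delta)\|$. Let $E=\ker(B-sI)$, with orthogonal projector $\Pi$.

**Lemma 3.** *The limit $\chi_*=\lim_{\delta\uparrow1/s}\chi(\delta)$ exists, and it equals $1$ if $\Pi b\ne0$. If $\chi_*\ne\theta$, the solutions of (9) with $0<\delta\le1/s$ form a set $\mathcal W\times\{\delta^*\}$ of one of two types.*

*(i) Regular case, $\chi_*>\theta$. Here $\delta^*<1/s$ is the unique root of $\chi=\theta$, and $\mathcal W=\{w(\delta^*)\}$.*

*(ii) Critical case, $\chi_*<\theta$. Here $\delta^*=1/s$ and*
$$\mathcal W=\{w^0+r\omega:\omega\in E,\ \|\omega\|=1\},\qquad r^2=\frac{\theta^2-\chi_*^2}{1-\theta^2}\|w^0\|^2,$$
*where $w^0=\lim_{\delta\uparrow1/s}w(\delta)\in E^\perp$.*

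*Proof.* Let $b_\lambda$ be the component of $b$ in the $\lambda$-eigenspace of $B$. Then $\chi^2/\delta^2$ is the mean of $\lambda^2$ with weights proportional to $\|b_\lambda\|^2(1-\delta\lambda)^{-2}$. Its derivative is the covariance of the increasing functions $\lambda^2$ and $2\lambda/(1-\delta\lambda)$, which is nonnegative. So $\chi$ either vanishes identically or increases strictly from $0$.

If $\Pi b\ne0$, the weights concentrate at $s$ and $\chi_*=1$. At $\delta=1/s$, the first equation of (9) requires $\Pi b=0$ and $w=w^0+z$ with $z\in E$. The second becomes $\chi_*^2\|w^0\|^2+\|z\|^2=\theta^2(\|w^0\|^2+\|z\|^2)$. Both cases follow. □

**The borderline case $\chi_*=\theta$ is excluded from now on.**

Fix $w^*\in\mathcal W$, and put $C=\delta^*B$ and $M=(1-\alpha)I+\alpha C$. The matrix $M$ is a strict contraction on $\mathbb R^m$ in the regular case, and on $E^\perp$ in the critical case. Differentiating (8) at $(w^*,\delta^*)$ gives
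$$\partial_\delta S=-a,\qquad \partial_wS=-\delta^*\ell,\qquad \ell(y)=(1+a)\frac{\langle(\theta^{-2}C^2-I)w^*,y\rangle}{\|w^*\|^2}.\tag{10}$$
Let $t$ take each eigenvalue of $C$ with probability equal to the fraction of $\|w^*\|^2$ in that eigenspace. This law does not depend on the choice of $w^*$, and $\mathbb E\,t^2=\theta^2$. With $\lambda_t=1-\alpha+\alpha t$, define
$$\gamma_j=\alpha\,\ell(M^jCw^*)=(1+a)\alpha\,\mathbb E\big[(t^2/\theta^2-1)\,t\lambda_t^j\big],\qquad j\ge0.\tag{11}$$
The expectation is a covariance of nondecreasing functions of $t$, so $\gamma_j\ge0$. In the regular case, $\gamma_j$ decays geometrically. In the critical case,
$$\gamma_j=\gamma+\eta_j,\qquad \gamma=\alpha\,\ell(\Pi w^*)>0,\qquad \eta_j=\alpha\,\ell(M^jCw^0),$$
and $\eta_j$ decays geometrically.

## 3. Main Results

We call a run *locked* if it has infinitely many active indices, $\delta_n\to\delta^*$, and $\operatorname{dist}(w_n,\mathcal W)\to0$. We first define the thresholds $K_\pm$ and local coordinates $x_n,y_n,\Delta_n$. The expansions below are valid when
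$$\zeta_n:=|x_n|+\|y_n\|+|\Delta_n|+1/n$$
is small.

*Regular case.* Since $1+a+\sum\gamma_j>0$, the implicit function theorem gives a smooth solution $(\hat w(h),\hat\delta(h))$ of $\Phi=w$, $S=\delta$ through $(w^*,\delta^*)$. Define
$$K_-=K_+=\kappa:=-\hat\delta'(0).$$
Put $x_n=0$, $y_n=w_n-\hat w(1/n)$, and $\Delta_n=(\delta_n-\hat\delta(1/n))/\delta^*$. Taylor's formula gives
$$\begin{aligned}y_{n+1}&=My_n+\alpha\Delta_nCw^*+O(\zeta_n^2),\\ \Delta_{n+1}&=\min\{\Delta_n+\beta_n,W_n\},\qquad W_n=-a\Delta_n-\ell(y_n)+O(\zeta_n^2),\end{aligned}\tag{12}$$
where $\delta^*n^2\beta_n\to K-\kappa$.

*Critical case.* For $z\in E$ and $w=w^0+z$, let
$$\Xi(z):=\Pi\,\partial_h\Phi(w,\delta^*,0)=(1-c)z+c\,\Pi\Big(g'(q^*)w+\frac{\alpha}{2s}\mathcal L''(q^*)[w,w]\Big).\tag{13}$$
The second equality holds because $\Pi v=O(\|e\|^2)$ in (7) when $\delta=1/s$, so that $\Pi T=\Pi f+O(\|e\|^3)$. On the unit sphere of $E$, define a function $\kappa$ and a tangent field $Y$ by
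$$\Xi(r\omega)/r=\alpha s\,\kappa(\omega)\,\omega+Y(\omega),\qquad Y(\omega)\perp\omega,$$
and set
$$K_-=\min_\omega\kappa(\omega),\qquad K_+=\max_\omega\big(\kappa(\omega)-\langle\nabla\kappa(\omega),Y(\omega)\rangle\big).$$
Write $w_n=w^0+y_n+re^{x_n}\omega_n$, with $y_n\in E^\perp$ and $\omega_n$ a unit vector of $E$. Put
$$\delta^*\Delta_n=\delta_n-\delta^*+\frac{\kappa(\omega_n)}n,\qquad \delta^*\beta_n=\varphi_n+\frac{\kappa(\omega_{n+1})}{n+1}-\frac{\kappa(\omega_n)}n.$$
As in the regular case, $\Delta_{n+1}\le\Delta_n+\beta_n$, with equality at inactive indices. By (8) and (13),
$$\Pi w_{n+1}=re^{x_n}\big[(1+\alpha\Delta_n)\omega_n+Y(\omega_n)/n+O(\zeta_n/n)\big].$$
Together with the $E^\perp$ component of $\Phi$, this gives
$$\begin{aligned}x_{n+1}&=x_n+\log(1+\alpha\Delta_n)+O(\zeta_n/n),\\ \omega_{n+1}&=\omega_n+Y(\omega_n)/n+O(\zeta_n/n),\\ y_{n+1}&=My_n+O(|\Delta_n|+1/n),\\ \delta^*n^2\beta_n&=n^2\varphi_n-\kappa(\omega_n)+\langle\nabla\kappa(\omega_n),Y(\omega_n)\rangle+O(\zeta_n).\end{aligned}\tag{14}$$
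Finally, let $d_n=\Delta_{n-1}-\Delta_n$ and $y'_n=y_n-y_{n-1}$. Then $\delta_n-\delta_{n-1}=-\delta^*d_n+O(n^{-2})$. If $\Delta_{n-1}$ and $\Delta_n$ are $O(1/n)$, subtracting consecutive values of $(I-\Pi)\Phi$ gives
$$y'_{n+1}=My'_n-\alpha d_nCw^0+O\big(\zeta_{n-1}|d_n|+\|y_n'\|/n+n^{-2}\big).\tag{15}$$

In the critical case, one may picture $x_n$ as the position of a ball and $\Delta_n$ as its velocity. The increments accelerate the ball toward a wall, and the active indices are collisions. The next lemma says that every collision loses a fixed fraction of the speed.

**Lemma 4.** *Assume the critical case, and put*
$$\nu=\frac{2\theta}{(1+\theta)^2}<\frac12,\qquad \rho=\max\Big\{\nu+\frac12,\ 1-\frac{\mu^2}2\Big\}<1.$$
*Let $(v_i)_{i\le1}$ be nonincreasing with $v_i\le1$, and let $D_i=v_{i-1}-v_i$. Suppose that*
$$D_{i+1}+aD_i+\sum_{j\ge0}\eta_jD_{i-1-j}\le\gamma v_{i-1}\tag{16}$$
*for $i=0$ and for every $i<0$ with $D_{i+1}>0$. Then $v_1\ge-\rho$.*

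*Proof.* The law in (11) is a convex combination of laws that have second moment $\theta^2$ and are supported on at most two points. A component that does not charge $1$ contributes $0$ to $\gamma$ and a nonnegative amount to $\eta_j$. A component on $\{t,1\}$ has $t<\theta$. It contributes $\alpha\Gamma(t)$ to $\gamma$ and $-\alpha\Gamma(t)t\lambda_t^j$ to $\eta_j$, where
$$\Gamma(t)=2a\,\frac{1-t^2/\theta^2}{1-t^2}\le\min\Big\{2a,\ (1+a)\frac{1-t}{1+t}\Big\}.$$
The last bound uses $(1-\theta^2)(1-t^2/\theta^2)\le(1-t)^2$.

Let $\pi_t$ be the weights of these components, so that $\sum\pi_t\le1$ and $\gamma=\alpha\sum\pi_t\Gamma(t)\le2a$. Wherever (16) holds,
$$D_{i+1}+aD_i\le\gamma v_{i-1}+R_{i-1},\qquad R_i:=\alpha\sum_t\pi_t\Gamma(t)\,t\sum_{j\ge0}\lambda_t^jD_{i-j}.\tag{17}$$
Since $\sum_jD_{i-j}\le1-v_i$, we have $R_i\le\gamma(1-v_i)$. Thus $D_{i+1}+aD_i\le\gamma$ whenever $D_{i+1}>0$. In particular every $D_i\le\gamma$, and so $D_{i+1}+aD_i\le\gamma$ for all $i\le0$.

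Put $a_t=\min\{a,t\}\le\lambda_t$. The power series of $1/((1+a_tX)(1-\lambda_tX))$ has nonnegative coefficients. Convolving them with the inequalities $D_i+a_tD_{i-1}\le\gamma$ gives
$$\sum_j\lambda_t^jD_{i-j}\le\frac{\gamma}{(1+a_t)\alpha(1-t)}.$$
As $(1+a)/(1+a_t)\le2/(1+t)$, it follows that $R_i\le\gamma\sum_t\pi_t\,2t/(1+t)^2\le\nu\gamma$.

Now set $v=v_{-1}$ and $f=D_1+aD_0$. By (17), $0\le f\le\gamma(v+\nu)\le2a(v+\nu)$. Since $v_1=v-D_0-D_1$ and $D_0\le2a$,
$$v_1\ge v-f/a\qquad\text{and}\qquad v_1\ge v-f-2a\mu.\tag{18}$$
If $v\le0$, the first bound gives $v_1\ge-2\nu\ge-\rho$. If $v>0$ and $a\le1/2$, the second gives $v_1\ge-\nu-1/2$.

If $v>0$ and $a>1/2$, then $\theta^2<1/3$, so $t\Gamma(t)\le3a\,t(1-3t^2)\le2a/3$. Hence $f\le2av+2a(1-v)/3\le2a$, and (18) yields
$$v_1\ge-(2+v)/3,\qquad v_1\ge v-2+2\mu^2.$$
Averaging with weights $3/4$ and $1/4$ gives $v_1\ge-1+\mu^2/2$. □

**Lemma 5.** *Assume the regular case, and let $Q_k=Qk^{-p}$ with $p\in\{1,2\}$. Suppose that $\|y_N\|+|\Delta_N|\le Q_N$ and that, for $N\le k\le n$, $\zeta_k$ is sufficiently small and $\zeta_k^2\le Q_k$. Then for these $k$,*
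$$\Delta_{k+1}\le C_1Q_k,\qquad W_k\ge-C_1Q_k,$$
*where $C_1\ge1$ is independent of $N$, $n$, and $Q$.*

*Proof.* Solving the first recursion in (12) gives
$$W_k=-a\Delta_k-\sum_{j=0}^{k-N-1}\gamma_j\Delta_{k-1-j}+O(Q_k).\tag{19}$$
Because $\beta_i=O(i^{-2})$, we have $\Delta_{k-j}\ge\Delta_{k+1}-O((j+1)(k-j)^{-2})$. Insert this in (19), and use $\gamma_j\ge0$ and $\Delta_{k+1}\le W_k$. The result is $\Delta_{k+1}\le O(Q_k)$. Inserting these upper bounds in (19) gives the lower bound for $W_k$. □

**Lemma 6.** *Let $K>K_+$. For all sufficiently small $\varepsilon>0$ and all $N\ge\varepsilon^{-2}$, the following holds. If*
$$\operatorname{dist}(w_N,\mathcal W)<\varepsilon^2,\qquad |\Delta_N|+\|y_{N+1}-y_N\|+|S_N-\delta_N|<\varepsilon^2/N,\tag{20}$$
*then the iteration continues as a locked run. With $\varepsilon_n=\varepsilon\sqrt{N/n}$ and $V_n=\varepsilon_n/n$, it satisfies $|\Delta_n|\le V_n$ and $\zeta_n=O(\varepsilon_n^{3/2})$ for $n\ge N$.*

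*Proof.* In this proof, constants are independent of $\varepsilon,N,n$, and $o(1)$ tends to zero with $\varepsilon$, uniformly in everything else. Note that $1/k\le\varepsilon_k^2$, so $k^{-2}=o(V_k)$. Since $K>K_+$, the numbers $k^2\beta_k$ lie between two positive constants while $\zeta_k$ is small.

*Case 1: the regular case.* By (12) and (20), $\|y_N\|=O(\varepsilon^2/N)$. Suppose that $|\Delta_k|,\|y_k\|\le V_k$ for $N\le k\le n$. Lemma 5 applies with $p=2$ and $Q$ a constant multiple of $\varepsilon^2N$, for which $Q_k=o(V_k)$.

Since $\beta_k\ge C_1(Q_{k-1}-Q_k)$, the minimum in (12) gives $\Delta_{k+1}\ge-C_1Q_k$ by induction on $k$. Hence $\Delta_{n+1}$ and $y_{n+1}$ are $O(Q_n)=o(V_{n+1})$, which closes the induction on $n$.

*Case 2: the critical case.* Suppose that $|\Delta_k|\le V_k$ and $|x_k|\le\varepsilon_k^{3/2}$ for $N\le k\le n$. We prove these bounds for $n+1$. By (14), $y_k=O(\varepsilon_k^2)$, and so $\zeta_k=O(\varepsilon_k^{3/2})$ and $\zeta_k/k=o(V_k)$.

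Extend $\Delta_k=\Delta_N$ to $k<N$. From (14), (15), and (20),
$$x_k-x_{k-1}=\alpha\Delta_{k-1}+o(V_k),\qquad y'_k=-\alpha\sum_{j\ge0}d_{k-1-j}M^jCw^0+o(V_k).$$
Let $\sigma_k=(S_k-\delta_{k+1})/\delta^*\ge0$, which vanishes exactly at active indices. The function $S(w,\delta,0)$ does not depend on $\omega$, and its $x$-derivative at equilibrium is $-\delta^*\gamma/\alpha$. The remainder $S(w_k,\delta_k,1/k)-S(w_k,\delta_k,0)$ changes by $O(k^{-2})$ per step. Therefore (10) gives, for $N<k\le n$,
$$\sigma_k-\sigma_{k-1}=d_{k+1}+ad_k+\sum_{j\ge0}\eta_jd_{k-1-j}-\gamma\Delta_{k-1}+o(V_k).\tag{21}$$
Call $k$ a *contact* if it is active or equals $N$. Fix $\rho<\rho_1<\rho_2<1$.

*Step 1. Every contact $k\le n$ satisfies*
$$\sigma_k=o(V_k),\qquad \Delta_{k+1}\ge-\rho_1V_k,\qquad x_k=O(\varepsilon_k^2).\tag{22}$$
For $k=N$, this follows from (20), which even gives $\Delta_{N+1}=o(V_N)$. For active $k>N$, (21) gives $-\beta_k\le d_{k+1}\le O(V_k)$. Thus $S_k=\delta_{k+1}=\delta^*+O(1/k)$. Since the $x$-derivative of $S$ is nonzero, $x_k=O(\varepsilon_k^2)$.

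Suppose that the middle inequality of (22) fails along a sequence of examples with $\varepsilon\to0$. Pass to a subsequence on which $\Delta_{k+i}/V_k\to v_i$ for each $i\le1$. The limit is nonincreasing, because $\beta_k=o(V_k)$, and it is bounded above by $1$.

If $i=0$ or $v_i>v_{i+1}$, then eventually $k+i$ is active and exceeds $N$. The left side of (21) is nonpositive there. Passing to the limit gives (16), by dominated convergence and the geometric decay of $\eta_j$. Lemma 4 yields $v_1\ge-\rho$, contradicting $v_1\le-\rho_1$.

*Step 2. The lower bound for $\Delta_{n+1}$ and the bound for $x_{n+1}$.* If $k$ is a contact and there is none strictly between $k$ and some $l\in(k,n]$, then
$$\sum_{k<i<l}\beta_i=\Delta_l-\Delta_{k+1}\le2V_k,\qquad\text{so}\qquad l-k=O(k\varepsilon_k).\tag{23}$$
Let $k$ be the last contact not exceeding $n$. Since $\beta_i\ge V_{i-1}-V_i$, (22) gives $\Delta_{n+1}\ge-\rho_1V_n\ge-V_{n+1}$. By (22) and (23),
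$$|x_{n+1}|\le|x_k|+O(k\varepsilon_kV_k)=O(\varepsilon_n^2)\le\varepsilon_{n+1}^{3/2}.$$

*Step 3. The upper bound for $\Delta_{n+1}$.* Suppose that $\Delta_{n+1}>V:=V_{n+1}$, and write $\beta=\beta_n$. Then $V/\beta$ is comparable to $n\varepsilon_n\ge1/\varepsilon$. By (14), all indices $i\in[N,n]$ with $n-i=O(V/\beta)$ satisfy $V_i=(1+o(1))V$ and $\beta_i=(1+o(1))\beta$.

Let $l=n-\lceil(1-\rho_2)V/\beta\rceil$. Since $\Delta$ rises by at most $\beta_i$ per step, $\Delta_i\ge(\rho_2-o(1))V$ for $\max\{l,N\}\le i\le n$. As $\Delta_N=o(V_N)$, this forces $l>N$.

Let $k$ be the last contact before $l$. By (23), $n-k=O(V/\beta)$. For $k<i<l$, we have $\Delta_{i+1}^2-\Delta_i^2=2\beta\Delta_i+o(\beta V)$. Also $|\Delta_{k+1}|\le\Delta_l$, by (22) and $\rho_1<\rho_2$. Hence
$$\sum_{i=k}^{n-1}\Delta_i\ge\frac{\Delta_l^2-\Delta_{k+1}^2}{2\beta}+\big(\rho_2(1-\rho_2)-o(1)\big)\frac{V^2}\beta\ge\big(\rho_2(1-\rho_2)-o(1)\big)\frac{V^2}\beta.$$
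Sum (21) from $k+1$ to $n$. The terms in $d$ telescope to $O(V)=o(V^2/\beta)$, and $\sigma_k=o(V)$. We obtain $\sigma_n<0$, which is impossible. This closes the induction.

In both cases $\zeta_n\to0$, and $u_n\ne p_n=q^*$ because $0\notin\mathcal W$. If only finitely many indices were active, then eventually $\Delta_n=-\sum_{k\ge n}\beta_k$. This has exact order $1/n$, contrary to $|\Delta_n|\le V_n$. □

The first theorem applies to every run that converges to $q^*$.

**Theorem 7.** *Assume Conditions 1–4 and $\chi_*\ne\theta$. Let a run converge to $q^*$, and let $\delta=\lim\delta_n$.*

*(i) The sequence $w_n$ is bounded. Every cluster point satisfies $\alpha(I-\delta B)w=b$ and $\delta\|Bw\|\le\theta\|w\|$.*

*(ii) If infinitely many indices are active, every cluster point along them solves (9). In particular, either $\delta=\delta^*$ or $\delta>1/s$.*

*(iii) If $\delta<\delta^*$, then only finitely many indices are active, $w_n\to w(\delta)$, and $\|w(\delta)\|<\|w^*\|$.*

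*Proof.* By Lemma 1, $\delta_{n+1}/\delta_n\to1$. From (6) and $\delta_{n+1}\le S_n$,
$$(2\delta_{n+1}/\delta_n-\mu)\|T(e_n,\delta_n)\|^2\le\mu\|e_n\|^2,\tag{24}$$
with equality at active indices. Thus $\|w_{n+1}\|\le(1-\alpha+\alpha\theta+o(1))\|w_n\|+O(1)$, and $w_n$ is bounded.

By (8), each coordinate $z_n$ of $w_n$ in an eigenbasis of $B$ obeys $z_{n+1}=\lambda z_n+b'+o(1)$ with $\lambda\ge0$. Boundedness implies $(1-\lambda)z_n\to b'$. To see this, solve forward if $\lambda<1$ and backward if $\lambda>1$; if $\lambda=1$, then $b'$ must vanish. Together with (24) and Lemma 3, this proves (i) and (ii).

For (iii), it remains to compare norms. The function $\|w(\delta)\|$ is nondecreasing. It is strictly increasing in the regular case, where $Bb\neq0$. In the critical case, $\|w^0\|<\|w^*\|$. □

**Theorem 8.** *Assume Conditions 1–4 and $\chi_*\ne\theta$.*

*(i) If $K<K_-$, no run is locked.*

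*(ii) If $K>K_+$, the initial data $(u_{n_0},\delta_{n_0})$ that produce locked runs form an open set. This set is nonempty for all sufficiently large $n_0$. Every locked run satisfies*
$$\delta_n=\delta^*-\frac{\kappa_n}{n}+O(n^{-3/2}),$$
*where $\kappa_n=\kappa$ in the regular case and $\kappa_n=\kappa(\omega_n)$ in the critical case.*

*(iii) The thresholds coincide whenever $\Pi b\ne0$. They also coincide in the critical case if $\mathcal L$ is affine and $g'(q^*)=\xi I$, and then*
$$K_-=K_+=\frac{1-c(1-\xi)}{\alpha s}.$$

*Proof.* Consider a locked run, so that $\zeta_n\to0$. By (5),
$$\delta^*\Delta_n\ge\frac{K_--K-o(1)}n.\tag{25}$$
We show that $K<K_-$ is impossible, and that $K>K_+$ implies
$$|\Delta_n|+\|y_{n+1}-y_n\|=o(1/n).\tag{26}$$

*Case 1: the regular case.* Fix a small $\varepsilon$ and an $N$ such that $\zeta_k\le\varepsilon$ for $k\ge N$. Let $Z_n=\max_{N\le k\le n}k\zeta_k$. Apply Lemma 5 with $p=1$ and $Q=N\zeta_N+\varepsilon Z_n$. With (25) and (12), it gives $Z_n\le C_2(1+N\zeta_N+\varepsilon Z_n)$, where $C_2$ is independent of $\varepsilon$ and $n$. So $Z_n$ is bounded.

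Lemma 5 now applies with $p=2$, and gives $\Delta_n\le O(n^{-2})$ and $W_n\ge-O(n^{-2})$. If $K<\kappa$, this contradicts (25). If $K>\kappa$, start from a late active index, where $\Delta_{k+1}=W_k$. The induction in Case 1 of Lemma 6 gives $\Delta_n=O(n^{-2})$, and then $y_n=O(n^{-2})$.

*Case 2: the critical case.* By (14), $x_{n+1}-x_n=\log(1+\alpha\Delta_n)+o(1/n)$. If $K<K_-$, then (25) forces $x_n\to\infty$, a contradiction.

To prove (26), we use a one-sided Tauberian argument based on $\Delta_{k+1}-\Delta_k\le O(k^{-2})$. Fix $\varepsilon>0$. For a suitable $\varepsilon'>0$ and large $n$, the inequality $\Delta_n\ge\varepsilon/n$ implies $\Delta_k\ge\varepsilon/(2n)$ on $[(1-\varepsilon')n,n]$. Likewise, $\Delta_n\le-\varepsilon/n$ implies $\Delta_k\le-\varepsilon/(2n)$ on $[n,(1+\varepsilon')n]$. In either event, $x_k$ changes across the interval by an amount bounded away from zero. Since $x_k\to0$, we conclude that $n\Delta_n\to0$. Then (15) gives $ny'_n\to0$.

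This proves (i) and (26). Now let $K>K_+$. At active indices, $S_N-\delta_N=\delta_{N+1}-\delta_N=o(1/N)$. So every locked run satisfies (20) at some late index, and Lemma 6 gives the expansion of $\delta_n$. The inequalities (20) are strict, and each step of (2)–(4) is continuous wherever $u_n\ne p_n$. Nearby initial data therefore also satisfy (20), which proves openness.

It remains to satisfy (20) at a large $N=n_0$. In the regular case, take $(w_N,\delta_N)=(\hat w(1/N),\hat\delta(1/N))$. In the critical case, choose any $\omega_N$, set $\Delta_N=0$, and solve $y_{N+1}=y_N$ and $S_N=\delta_N$ for $(y_N,x_N)$. At $h=0$, the Jacobian is block triangular with invertible diagonal blocks $(M-I)|_{E^\perp}$ and $-\delta^*\gamma/\alpha$. Hence there is a solution of size $O(1/N)$, and (20) holds.

Part (iii) follows from Lemma 3 and from (13), which reduces to $\Xi(z)=(1-c+c\xi)z$. □

The last theorem treats symmetric problems. It also shows that large increments give a basin of attraction of fixed size in the rescaled variables.

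**Theorem 9.** *Assume Conditions 1–4 and $Bb=0$.*

*(i) The critical case holds. Along every locked run, $\delta_n\to1/s$, the angle between $u_n-q^*$ and $b$ tends to $\arcsin\sqrt{\mu/(2-\mu)}$, and*
$$n\|u_n-q^*\|\longrightarrow\frac{c\|b\|}{\alpha}\sqrt{\frac{2-\mu}{2-2\mu}}.$$

*(ii) There are a neighborhood $U$ of $\mathcal W\times\{1/s\}$ and an index $n_1$ with the following property. If $n_0\ge n_1$ and $\varphi_n=K/n^2$ with $K\ge n_0^2$, then all initial data with $(w_{n_0},\delta_{n_0})\in U$ produce locked runs.*

*(iii) Suppose that $q^*$ is a multiple of $\mathbf 1=(1,\dots,1)^T$ and that $\mathcal L$ and $g$ commute with all coordinate permutations, which implies $Bb=0$. If*
$$K<K_0:=\frac1{\alpha s}\inf_{z\in E,\ 0<\|z\|\le r}\frac{\langle\Xi(z),z\rangle}{\|z\|^2},$$
*then every run converging to $q^*$ satisfies $n(u_n-q^*)\to cb/\alpha$.*

*Proof.* (i) Here $\chi\equiv0$, $w^0=b/\alpha$, and $r=\theta\|w^0\|/\sqrt{1-\theta^2}$. The claims follow from Lemma 3.

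(ii) First run the iteration with $\delta_{n+1}=S_n$ at every step. In the variables $Z=(y,x,s\delta-1)$, it reads
$$Z_{n+1}=G(Z_n)+n^{-1}G_1(Z_n,\omega_n,1/n),\qquad \omega_{n+1}-\omega_n=O(1/n),$$
with $G,G_1$ smooth and $G(0)=0$. Since $Cw^0=0$ and $\gamma=2a\alpha$, the matrix $G'(0)$ is block triangular with diagonal blocks
$$M|_{E^\perp}\qquad\text{and}\qquad\begin{pmatrix}1&\alpha\\-2a&-a\end{pmatrix}.$$
The second block has trace $\mu$ and determinant $a(2\alpha-1)\in(-1,1)$, and $\mu<1+a(2\alpha-1)$. So its eigenvalues lie inside the unit circle.

In a suitable norm, $G$ is therefore a contraction on a ball of small radius $\varepsilon$ about $0$. For large $n_0$, this ball is invariant and $Z_n\to0$. Moreover,
$$\|Z_{n+1}-Z_n\|\le\lambda\|Z_n-Z_{n-1}\|+O(n^{-2})$$
for some $\lambda<1$. Hence $|S_n-\delta_n|\le O(\varepsilon+n_0^{-2})\,n_0^2/n^2\le\varphi_n$. The sequence is thus a run of (2)–(4) in which every index is active.

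(iii) By symmetry, $B=sP$, $\Pi=P$, and $E=\mathbf 1^\perp$. If $\delta\ne1/s$, Theorem 7(i) gives $w_n\to b/\alpha$. If $\delta=1/s$, it gives $(I-P)w_n\to b/\alpha$ and $\limsup\|z_n\|\le r$, where $z_n=Pw_n$.

By symmetry again, $P\Phi$ vanishes when $Pw=0$. So there is a continuous matrix function $A$ such that
$$z_{n+1}=\big(1+\alpha(s\delta_n-1)\big)z_n+n^{-1}A(w_n,\delta_n,1/n)z_n,\qquad A(w^0+z,1/s,0)z=\Xi(z).$$
Taking the inner product with $z_n$ and using (5), we get
$$\|z_{n+1}\|\ge\Big(1+\frac{\alpha s(K_0-K)-o(1)}n\Big)\|z_n\|.$$
Since $z_n$ is bounded, it must vanish for all large $n$. □

**Remark 10.**

(i) By Lemma 2, the stopping quantity $\|u_n-p_n\|$ used in [4] eventually equals $\|u_n-q^*\|$. Under the symmetry of Theorem 9(iii), with $K_0>0$, it is asymptotically *larger* along a locked run than along any run of the nonincreasing rule $\varphi_n=0$ converging to $q^*$. The factor is $\sqrt{(2-\mu)/(2-2\mu)}$, which is about $2.35$ for $\mu=0.9$ and is unbounded as $\mu\to1$.

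(ii) Theorem 8 does not assert that all initial data lock, and it leaves the range $K_-\le K\le K_+$ undecided.

## 4. Numerical Illustrations

In both examples, $g(u)=\xi u$ with $0\le\xi<1$, and $c'=c(1-\xi)$. The numerical values are computed from the formulas above and from the tables in [4].

**Example 11.** Let $\mathcal A=[1,\infty)^m$ with $m\ge2$, and let $\mathcal L(u)=Lu$ with $L>0$. This operator is strongly monotone and $L$-Lipschitz. Here $q^*=\mathbf 1$, $B=LP$, and
$$K_0=K_-=K_+=\frac{1-c'}{\alpha L}.$$
For $K$ below this value, the error of every run converging to $q^*$ becomes parallel to $\mathbf 1$. For $K$ above it and $n_0$ large, a nonempty open set of initial data breaks the symmetry and has $\delta_n\to1/L$. So however small $\mu$ is, the step can converge to the excluded endpoint of the classical range $0<\delta<1/L$.

**Example 12.** Example 13 of [4] has $\mathcal A=[1,5]^4$ and
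$$\mathcal L(u)_i=\sum_ju_j-4\prod_{j\ne i}u_j.$$
At $q^*=5\cdot\mathbf 1$, we find $\mathcal L(q^*)=-480\cdot\mathbf 1$ and $B=100P$. Thus $\delta^*=0.01$.

Put $\tau=\sqrt{\mu/(2-2\mu)}$ and $H(\omega)=\sum_i\omega_i^3$. Then $r=10(1-\xi)\tau/\alpha$. With $z^2$ denoting the coordinatewise square, (13) gives
$$\Xi(z)=(1-3c')z-\frac{c\alpha}5P(z^2),\qquad \kappa=\frac{1-3c'-2c'\tau H}{100\alpha},\qquad Y=-\frac23c'\tau\,\nabla H,$$
where the gradient is taken on the unit sphere of $\mathbf 1^\perp$. At a critical point of $H$, the coordinates solve a common quadratic equation, so they take two values. The extreme values of $H$ are therefore $\pm1/\sqrt3$. Since $\langle\nabla\kappa,Y\rangle\ge0$, with equality at the maximum of $\kappa$,
$$K_\pm=\frac{1-3c'\pm2c'\tau/\sqrt3}{100\alpha},\qquad K_0=K_-.$$
For the parameters printed in [4], these thresholds lie between $0.008$ and $0.015$, far below $K=100$.

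At $\omega^*=(-3,1,1,1)^T/\sqrt{12}$, the field $Y$ vanishes and has derivative $-(4c'\tau/\sqrt3)I$. For runs satisfying (20) with $\omega_N$ near $\omega^*$, Lemma 6 and (14) give
$$\|\omega_{n+1}-\omega^*\|\le(1-c'\tau/n)\|\omega_n-\omega^*\|+O(\varepsilon_n^{3/2}/n).$$
The errors sum to $O(\varepsilon^{3/2})$, so $\omega_n$ stays near $\omega^*$ and converges to it. Take $\mu=0.33$, as in [4]. For large $n_0$, a nonempty open set of initial data then satisfies
$$\frac{5-(u_n)_1}{5-(u_n)_j}\longrightarrow\frac{1+\sqrt3\,\tau}{1-\tau/\sqrt3}=2.606\ldots,\qquad j=2,3,4.$$

Table 1 compares these limits with the last rows of the tables in [4].

**Table 1.** The error $e=u_n-q^*$ in Example 12.

| Source | $-10^4e$ | $e_1/e_2$ | $\lVert Pe\rVert^2/\lVert e\rVert^2$ |
|---|---|---|---|
| [4, Table 4], comparison method without increments | (4.9905, 4.9905, 4.9905, 4.9905) | 1 | 0 |
| [4, Table 5], nonmonotone rule | (8.3153, 3.1862, 3.1863, 3.1862) | 2.610 | 0.1981 |
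| [4, Table 6], nonmonotone rule | (8.3172, 3.1839, 3.1835, 3.1842) | 2.612 | 0.1985 |
| Locked limit at $\omega^*$, $\mu=0.33$ | | 2.606 | 0.1976 |

Both nonmonotone runs agree with the locked limit to within $0.5\%$. We compare only quantities whose limits depend on $\mu$ alone, because the absolute sizes of the tabulated errors do not match the values of $c$, $\alpha$, and $\xi$ printed in [4]. The agreement is evidence that these two particular runs are locked, but it is not a proof.

## 5. Conclusion

At a sharp solution with a symmetric positive semidefinite projected Jacobian, increments of order $K/n^2$ can determine both the limiting step size and the leading term of the error. Outside one borderline case, we have identified the locked state and the thresholds for $K$ that govern it. In permutation-symmetric problems, the locked step is the stability limit, and $\mu$ sets the angle by which the error departs from symmetry. Nonsymmetric projected Jacobians and solutions that are not sharp remain to be studied.
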